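# How Many Pulses Does Faster-than-Nyquist Signaling Need to Approach the Prolate Benchmark?

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how closely faster-than-Nyquist (FTN) signaling with time-limited pulses and uncorrelated symbols can approach waterfilling over prolate spheroidal wave functions. The signal-to-noise ratio (SNR) and the permitted out-of-band fraction are fixed, and the time-bandwidth product $\Omega$ grows. We study the *deficit*: the number of nats by which the Gaussian-input mutual information of a packet falls below $\Omega$ times capacity. The benchmark has a deficit of order $\ln\Omega$. For $k\ge2$ superposed FTN streams, each with its own pulse and equally spaced symbols of equal power, we prove that the least deficit has order $\ln\Omega+(\ln\Omega)^2/k$, uniformly in $k$. Thus order $\ln\Omega$ streams are necessary and sufficient to match the order of the benchmark. For one stream, the least deficit is $(\kappa+o(1))\sqrt\Omega$, even with arbitrary symbol times and powers. We give a variational formula for $\kappa$ and a closed-form lower bound that is asymptotically tight at high SNR. The converses hold at every signaling rate, while the constructions may use arbitrarily high rates.

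## I. Introduction

Faster-than-Nyquist (FTN) signaling sends translates of a pulse more densely than orthogonality permits [1], and thereby makes use of the excess bandwidth of the pulse [2]. Its performance with short packets has been analyzed in, for example, [3], [4].

Kim [5] studied FTN at a fixed time-bandwidth product (TBP), counting both the duration of the pulse and its out-of-band (OOB) energy. The optimal scheme in that model is waterfilling over prolate spheroidal wave functions (PSWFs) [6], which needs a different waveform for each symbol. Kim found numerically that FTN with an optimized pulse comes close to this benchmark. This raises two questions. How much of the remaining gap can a better pulse remove? If one pulse is not enough, how many are needed?

Time-limited pulses have also been optimized numerically in [7], [8]. Jaffal and Abou-Faycal considered several such pulses in parallel [9], and obtained finite-TBP coding bounds for a bandlimited channel [10]. An early result in the same spirit is that of Landau and Pollak [11], who showed that sinc translates approximate essentially time- and band-limited signals less efficiently than PSWFs. To our knowledge, the order of the rate loss under the best choice of pulses has not been determined, even for one pulse.

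We answer both questions for growing TBP $\Omega$, with fixed SNR, fixed OOB fraction, uncorrelated symbols and unrestricted signaling rate. A *stream* means one FTN signal of the form used in [5].

| Signaling | Least deficit in nats per packet |
|---|---|
| One stream | $(\kappa+o(1))\sqrt\Omega$ |
| $k\ge2$ streams | $\Theta\big(\ln\Omega+\ln^2\Omega/k\big)$ |
| PSWF waterfilling | $\Theta(\ln\Omega)$ |

The one-stream loss has the same order as the channel dispersion penalty, so it changes the second-order term of the coding rate. Further streams remove this effect, but every fixed number of them leaves an unbounded gap to the benchmark.

The main step is the converse for $k$ streams. It rests on the classical two-constants principle for analytic functions [12], applied at many time scales at once. The matching construction uses exponential-sum approximation of $1/t$ [13] and the orthogonality of cascaded all-pass filters that underlies Takenaka–Malmquist bases [14]. The one-stream converse uses a low-rank approximation of Cauchy kernels similar to that in [15].

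Section II gives the model and Section III the results. Sections IV and V evaluate the constants and discuss design, and Section VI concludes. The longer proofs are in the appendices.

## II. Multi-Stream FTN Channel Model

### A. Time-bandwidth product

The channel adds complex white Gaussian noise of unit spectral density. We scale time so that the band is $\mathcal B=[-\frac12,\frac12]$ and signals are supported in $[0,\Omega]$. Let $B$ be the projection onto the band. Its kernel is $\operatorname{sinc}(t-u)$, where $\operatorname{sinc}t=\sin(\pi t)/(\pi t)$. The operator $B_\Omega=1_{[0,\Omega]}B1_{[0,\Omega]}$ has trace $\Omega$, and its eigenfunctions in $L^2[0,\Omega]$ are the truncated PSWFs.

Fix the SNR $\rho>0$ and the OOB fraction $\epsilon\in(0,1)$. A signal covariance $K\ge0$ on $L^2[0,\Omega]$ is *admissible* if
$$\operatorname{tr}K\le\rho\Omega,\qquad \operatorname{tr}K(I-B)\le\epsilon\rho\Omega. \tag{1}$$
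Our constructions meet the first constraint with equality.

Throughout, $\Omega$ is sufficiently large. Unless stated otherwise, this threshold and the constants in $O(\cdot)$, $\lesssim$ and $\asymp$ depend only on $\rho$, $\epsilon$ and, where it appears, the block error rate (BLER) $P_e\in(0,1)$. They never depend on $k$. We write $x\otimes x$ for the operator $\langle\cdot,x\rangle x$, and $\|\cdot\|_{\rm HS}$ for the Hilbert–Schmidt norm.

### B. System model and assumptions

A *$k$-stream signal* is
$$x(t)=\sum_{j=1}^k\sum_{n=0}^{N_j-1}x_{j,n}\,p_j(t-n\Delta_j). \tag{2}$$
The symbols $x_{j,n}$ are uncorrelated, with zero mean and unit variance. Every translate $p_{j,n}=p_j(\cdot-n\Delta_j)$ must be supported in $[0,\Omega]$. The square-integrable pulses $p_j$, the spacings $\Delta_j>0$ and the lengths $N_j$ are otherwise arbitrary, and may depend on $\Omega$. The power and starting time of a stream are absorbed into its pulse, which may be zero. The covariance is
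$$K=\sum_jK_j,\qquad K_j=\sum_np_{j,n}\otimes p_{j,n}.$$

The case $k=1$, $\Delta_1=\tau T$ is the time-limited model of [5]. Our converses allow complex pulses, and our constructions use real ones. We place no constraint on intersymbol interference.

### C. Parallel Gaussian channel formulation

Diagonalizing $K$ gives parallel channels whose SNRs are its eigenvalues $\nu_n$. Their mutual information is at most
$$\mathcal I(K)=\ln\det(I+K)=\sum_n\ln(1+\nu_n),$$
with equality for Gaussian symbols. In the notation of [5], this is $\Omega C_{\rm NA}$ expressed in nats. Put
$$r=(1-\epsilon)\rho,\quad a=\frac r{1+r},\quad \ell=\ln(1+r),\quad b=\ell-a,\quad C=\ell+\epsilon\rho.$$

**Definition 1.** The *deficit* of $K$ is $\mathcal D(K)=\Omega C-\mathcal I(K)$. Its infimum over admissible $k$-stream signals is $\mathcal D_k$, and its infimum over all admissible covariances is $\mathcal D_*$.

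The constraints (1) involve only the diagonal of $K$ in the PSWF basis. By Hadamard's inequality, $\mathcal D_*$ is therefore the deficit of the waterfilling benchmark in [5, App. E].

## III. Coding Rates of FTN with Optimal Pulses

### A. Capacity and the PSWF benchmark

The results below imply that $C$ is the capacity per unit TBP. Its term $\epsilon\rho$ comes from spreading the permitted OOB energy over a very wide band. Define the Lagrangian
$$\mathcal L(K)=b\Omega+\operatorname{tr}K(I-aB)-\mathcal I(K).$$
Direct substitution gives
$$\mathcal D(K)=\mathcal L(K)+(1-a)\big[\rho\Omega-\operatorname{tr}K\big]+a\big[\epsilon\rho\Omega-\operatorname{tr}K(I-B)\big]. \tag{3}$$
In particular, $\mathcal D(K)\ge\mathcal L(K)$ for admissible $K$.

**Lemma 1.** *On $L^2[0,\Omega]$, let $M=I-aB_\Omega$, $K_0=M^{-1}-I$ and $\mathcal L_0=\ell\Omega+\ln\det M$. Then $aB_\Omega\le K_0\le rB_\Omega$ and $\mathcal L_0\gtrsim\ln\Omega$. For every trace-class $K\ge0$ and every self-adjoint trace-class $X\ge-\frac1{2(1+r)}I$,*
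$$\mathcal L(K)\ge\mathcal L_0+\operatorname{tr}(K_0-K)X-(1+r)^2\|X\|_{\rm HS}^2. \tag{4}$$

*Proof.* The bounds on $K_0$ follow from $0\le B_\Omega\le I$. The inequality $\ln y\le y-1$ gives
$$\mathcal I(K)+\ln\det(M+X)\le\operatorname{tr}K(M+X)-a\Omega+\operatorname{tr}X.$$
Applying $\ln(1+y)\ge y-y^2$, valid for $y\ge-\frac12$, to $M^{-1/2}XM^{-1/2}$ gives
$$\ln\det(M+X)\ge\ln\det M+\operatorname{tr}M^{-1}X-(1+r)^2\|X\|_{\rm HS}^2.$$
Together these prove (4).

The function $\ell\mu+\ln(1-a\mu)$ vanishes at $\mu=0,1$ and has second derivative at most $-a^2$. Hence
$$\mathcal L_0\ge\frac{a^2}2\operatorname{tr}(B_\Omega-B_\Omega^2)=\frac{a^2}2\int\min(|t|,\Omega)\operatorname{sinc}^2t\,dt\gtrsim\ln\Omega.\qquad\blacksquare$$

### B. Normal approximation

In nats, the normal approximation used in [5] is
$$\Omega R_{\rm NA}(K)=\mathcal I(K)-\Big(\sum_n\big[1-(1+\nu_n)^{-2}\big]\Big)^{1/2}Q^{-1}(P_e)+\tfrac12\ln\Omega,$$
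where $Q$ is the Gaussian tail function. We also consider an operational quantity. Let $M_{\rm G}(K)$ be the largest size of a random codebook with i.i.d. $\mathcal{CN}(0,1)$ symbols whose ensemble-average BLER under optimal decoding is at most $P_e$. The deficit controls both quantities.

**Proposition 1.** *Let $V=1-(1+r)^{-2}+2\epsilon\rho$ and $V_{\rm G}=2a+2\epsilon\rho$. Uniformly over admissible $K$ of finite rank, with $\mathcal D=\mathcal D(K)$,*
$$\Omega R_{\rm NA}(K)=\Omega C-\sqrt{\Omega V}\,Q^{-1}(P_e)+\tfrac12\ln\Omega-\mathcal D+O(\sqrt{\mathcal D}),$$
$$\ln M_{\rm G}(K)=\Omega C-\sqrt{\Omega V_{\rm G}}\,Q^{-1}(P_e)-\mathcal D+O(\sqrt{\mathcal D}+\ln\Omega).$$

*Proof.* See Appendix E. ∎

### C. Converse bound

**Theorem 1 (Converse for $k$ streams).** *For fixed $\rho,\epsilon$ and every $k\ge1$,*
$$\boxed{\ \mathcal D_k\gtrsim\ln\Omega+\frac{\ln^2\Omega}k.\ }$$

*Proof.* See Appendix A. ∎

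The idea is as follows. A long stream repeats its spectral leakage many times, so its pulse must be very weak just outside the band. Causality then delays the frequencies just inside the band, which leaves dimensions unused at the start of the packet. Shorter streams can fill these dimensions, but only at time scales near their own durations. With $k$ durations available, order $\ln\Omega/k$ dimensions are lost at each of order $\ln\Omega$ scales.

### D. Achievability bound

**Theorem 2 (Achievability for $k$ streams).** *For fixed $\rho,\epsilon$ and every $k\ge2$,*
$$\boxed{\ \mathcal D_k\lesssim\ln\Omega+\frac{\ln^2\Omega}k.\ }$$

*Proof.* See Appendix B. ∎

Since $\mathcal L_0\le\mathcal D_*\le\mathcal D_k$ for every $k$, the two theorems give the number of streams required.

**Corollary 1.** *Fix $\rho,\epsilon$ and let $k=k(\Omega)$. Then $\mathcal D_*\asymp\ln\Omega$, and $\mathcal D_k=O(\mathcal D_*)$ if and only if $\liminf k/\ln\Omega>0$. If $2\le k=o(\ln\Omega)$, then $\mathcal D_k-\mathcal D_*\asymp\ln^2\Omega/k$ as $\Omega\to\infty$.*

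### E. The exact constant for one pulse

Let $\phi(y)=y-1-\ln y$. Let $\mathcal S$ be the set of bounded continuous functions $S\ge0$ on $\mathbb R$ whose distributional Fourier transform is supported in $[-1,1]$. Define
$$J(S)=\int_{\mathbb R}\phi\Big(\frac{1+S(x)}{1+r1_{x<0}}\Big)dx,\qquad\alpha=\inf_{S\in\mathcal S}J(S). \tag{5}$$
Thus $\alpha$ is the least cost of one band edge for a pulse of unit duration.

**Theorem 3 (One stream).** *For fixed $\rho,\epsilon$, as $\Omega\to\infty$,*
$$\boxed{\ \mathcal D_1=(\kappa+o(1))\sqrt\Omega,\qquad\kappa=\sqrt{8\alpha b}.\ }$$
*The same formula holds if the uncorrelated symbols may have arbitrary transmission times and powers. Every sequence of designs attaining it has pulse duration $(1+o(1))\sqrt{2\alpha\Omega/b}$.*

**Proposition 2.** *For every $r>0$ we have $\ell^2/(4\pi^2)\le\alpha<\infty$. As $r\to\infty$, $\alpha=\ell^2/(4\pi^2)+O(\ell^{3/2})$ with an absolute constant. Hence $\kappa\ge\ell\sqrt{2b}/\pi$, and the ratio of the two sides tends to one as $r\to\infty$.*

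*Proofs.* See Appendices C and D. ∎

## IV. Numerical Values

By Proposition 1 and Theorem 3, the best single pulse gives
$$\sup R_{\rm NA}=C-\frac{\sqrt V\,Q^{-1}(P_e)+\kappa+o(1)}{\sqrt\Omega}.$$
The term $\kappa$ is absent for PSWF waterfilling. The table evaluates the closed-form expressions at $\epsilon=10^{-4}$ and $P_e=10^{-3}$, the values used in [5].

| $\rho$ | $\sqrt V\,Q^{-1}(P_e)$ | $\kappa$ is at least | $\sqrt{2\alpha/b}$ is at least |
|---|---|---|---|
| 10 dB | 3.1 | 1.3 | 0.44 |
| 20 dB | 3.1 | 3.9 | 0.54 |
| 30 dB | 3.4 | 7.5 | 0.63 |

At 30 dB, the restriction to one pulse costs more than twice the dispersion penalty. These are asymptotic coefficients, and they do not bound the gap at a particular small $\Omega$.

## V. FTN System Design

### A. Pulse duration

To leading order, an optimized pulse of duration $c\asymp\sqrt\Omega$ loses $bc$ nats at the ends of the packet and $2\alpha\Omega/c$ nats at the edges of the band. The best duration makes these two losses equal. Tapering the symbol powers or moving symbols toward the ends of the packet cannot reduce the leading term of the total.

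### B. Number of streams

The design in Theorem 2 divides each half of the packet into $\lfloor k/2\rfloor$ segments, whose lengths grow geometrically toward the center. Each segment uses a truncated, all-pass-filtered sinc pulse. Short segments tolerate more leakage per symbol, so their pulses can start sooner.

Our constructions use small symbol spacings and add a narrow spike to one pulse. The spike collects the wideband term $\epsilon\rho\Omega$, which the benchmark also collects. Receiver complexity is not considered.

## VI. Conclusion

At fixed SNR and OOB fraction, FTN with uncorrelated symbols and one time-limited pulse falls short of the PSWF benchmark at second order, by a constant that we have characterized. With $k\ge2$ streams the least deficit has order $\ln\Omega+\ln^2\Omega/k$, so logarithmically many streams are needed to match the order of the benchmark.

The leading constant for $k\ge2$ remains open, as does the effect of varying the symbol powers within those streams. The converses do not apply to precoding that correlates the symbols.

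## Appendix A: Proof of Theorem 1

We construct an operator $X$ for Lemma 1. Multiply all signals by $e^{-i\pi t}$, so that the band becomes $[-1,0]$. Each stream remains a stream up to unimodular factors, which do not affect $K$. Put
$$\lambda=\lfloor10^{-3}\ln\Omega/k\rfloor,\qquad G=e^{80\lambda}\le\Omega^{0.08}.$$
If $\lambda$ is below a constant $\lambda_0(r)$, then $\ln^2\Omega/k\lesssim\ln\Omega$, and (4) with $X=0$ proves the theorem. We therefore assume $\lambda\ge\lambda_0\ge1$.

*1) Time scales.* Call stream $j$ *long* at scale $T$ if $N_j\Delta_j\ge GT$, and *short* if $N_j\Delta_j\le T/G$. Let $\mathcal T$ be the set of powers of two in $[1,\sqrt\Omega]$ at which every stream is long or short. At most $k(2\log_2G+1)\le232k\lambda$ scales are excluded, so $|\mathcal T|\ge\frac13\ln\Omega$. With $m=\lambda|\mathcal T|$, we have
$$m\gtrsim\ln^2\Omega/k,\qquad k\le m/\lambda^2. \tag{6}$$

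*2) Test functions at the start of the packet.* Write $\tilde x(s)=\int_0^\infty x(t)e^{-st}dt$. The Laguerre functions $e_{T,l}$, $l\ge0$, are the orthonormal basis of $L^2(0,\infty)$ with
$$\tilde e_{T,l}(s)=\frac{\sqrt{2T}}{1+sT}\Big(\frac{1-sT}{1+sT}\Big)^l.$$
For $|\zeta|<1$ and $s(\zeta)=(1-\zeta)/(1+\zeta)$, they satisfy
$$\sum_l\langle x,e_{T,l}\rangle\zeta^l=\frac{\sqrt{2/T}}{1+\zeta}\,\tilde x\big(s(\zeta)/T\big). \tag{7}$$
Each $|\hat e_{T,l}|^2$ is the density of a random frequency $\xi_T$ for which $2\pi T\xi_T$ is standard Cauchy. In particular, for $y>0$,
$$P[2\pi T|\xi_T|<y]\le y,\qquad P[2\pi T|\xi_T|>1/y]\le y. \tag{8}$$

Let $W_Tx=(\langle x,e_{T,l}\rangle)_{l<\lambda}$, and stack these maps for $T\in\mathcal T$ into $W:L^2(0,\infty)\to\mathbb C^m$. For $T\le T'$, split the frequency axis at $2\pi|f|=(TT')^{-1/2}$. Applying (8) to $W_T$ below this point and to $W_{T'}$ above it gives $\|W_TW_{T'}^*\|_{\rm HS}\le2\sqrt\lambda\,(T/T')^{1/4}$. Hence
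$$\|WW^*\|_{\rm HS}^2\lesssim m. \tag{9}$$

We have $\|Be_{T,l}\|^2=\pi^{-1}\arctan(2\pi T)>0.44$. Differentiating $\tilde e_{T,l}$ on the imaginary axis gives $\|te_{T,l}\|\le(2l+1)T$. For $l<\lambda$, the part of $e_{T,l}$ beyond time $\Omega$ thus has norm at most $2\lambda/\sqrt\Omega\le0.002$. Therefore
$$\operatorname{tr}B_\Omega W^*W\ge0.4\,m. \tag{10}$$

*3) A test for leakage.* Let $\gamma(f)=1$ for $f\le0$ and $\gamma(f)=e^{20\lambda}$ for $f>0$. Define unit vectors in $L^2(0,\infty)$ and positive operators by
$$v_{T,f}(t)=\sqrt{\tfrac2{GT}}\,e^{-t/(GT)+2\pi ift},\qquad Z_T=\mathbb E\big[\gamma(\xi_T)\,v_{T,\xi_T}\otimes v_{T,\xi_T}\big],\qquad Z=\sum_{T\in\mathcal T}Z_T.$$
We claim that
$$\|Z\|\lesssim1,\qquad\|Z\|_{\rm HS}^2\lesssim|\mathcal T|,\qquad\operatorname{tr}B_\Omega Z\lesssim|\mathcal T|. \tag{11}$$

Replacing $\gamma$ by $e^{20\lambda}$ increases $Z$. The resulting operator has kernel
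$$e^{20\lambda}\sum_T\frac2{GT}\exp\Big(-\frac{|t-u|+(t+u)/G}T\Big)\lesssim\frac{e^{20\lambda}}{G|t-u|+t+u}\le\frac{e^{20\lambda}G^{-1/2}}{\sqrt{|t^2-u^2|}}.$$
Schur's test with the weight $u^{-1/2}$ gives $\|Z\|\lesssim e^{-20\lambda}$. Since $\operatorname{tr}Z\le e^{20\lambda}|\mathcal T|$, the first two claims follow.

The energy spectrum of $v_{T,f}$ is the density of $f+\xi_{GT}$. Its energy beyond time $\Omega$ is $e^{-2\Omega/(GT)}\le e^{-2G}$. For independent $\xi_T$ and $\xi_{GT}$, (8) gives $P[|\xi_T|\le|\xi_{GT}|]\le2G^{-1/2}$. Treating $\xi_T\le0$ and $\xi_T>0$ separately, we obtain
$$\operatorname{tr}B_\Omega Z_T\le1+2e^{20\lambda}\big(2G^{-1/2}+e^{-2G}\big)\lesssim1.$$
This proves (11).

*4) Causality.* Fix $T\in\mathcal T$ and a stream $j$, and abbreviate its parameters to $p,N,\Delta$. Put $q(t)=p(t)e^{-t/(GT)}$ and $E=\mathbb E[\gamma(\xi_T)|\hat q(\xi_T)|^2]$. Then
$$\operatorname{tr}K_jZ_T=\frac{2E}{GT}\sum_{n=0}^{N-1}e^{-2n\Delta/(GT)}\gtrsim\begin{cases}E/\Delta,&\text{if the stream is long},\\ NE/(GT),&\text{if it is short}.\end{cases} \tag{12}$$

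By (7), the function $F(\zeta)=\tilde q(s(\zeta)/T)$ belongs to the Hardy space $H^2$ of the disc. Normalized arc length on the circle corresponds to the law of $\xi_T$, so $\gamma=e^{20\lambda}$ on half of the circle. For $|\zeta|\le\frac34$, the Poisson kernel $P_\zeta$ lies between $\frac17$ and $7$. The Poisson inequality for $\ln|F|$ [12] and Jensen's inequality give
$$\ln|F(\zeta)|^2+\frac{20\lambda}{14}\le\int P_\zeta\ln\big(\gamma|F|^2\big)\le\ln(7E).$$
Thus $|F(\zeta)|^2\le7\cdot4^{-\lambda}E$.

The map $s(\cdot)$ takes the discs $|\zeta|\le\frac12$ and $|\zeta|\le\frac34$ to the discs with diameters $[\frac13,3]$ and $[\frac17,7]$. The first of these, shifted left by $1/G$, lies in the second. Since $\tilde p(s)=\tilde q(s-1/(GT))$, it follows that
$$|\tilde p(s(\zeta)/T)|^2\le7\cdot4^{-\lambda}E\qquad(|\zeta|=\tfrac12).$$
Parseval's identity for (7) on this circle gives, for any $x$,
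$$\|W_Tx\|^2\le4^\lambda\,\frac8T\max_{|\zeta|=1/2}|\tilde x(s(\zeta)/T)|^2.$$
A delay $u\ge0$ multiplies $\tilde p(s)$ by $e^{-su}$. Hence
$$\|W_Tp(\cdot-u)\|^2\le\frac{56E}Te^{-2u/(3T)},\qquad\|W_T(p(\cdot-u)-p)\|^2\le\frac{56E}T\Big(\frac{3u}T\Big)^2.$$
Summing over $u=n\Delta$ and comparing with (12), we find an absolute constant $C_1$ such that
$$C_1\operatorname{tr}K_jZ_T\ge\begin{cases}\sum_{n\ge1}\|W_Tp_{j,n}\|^2,&\text{if the stream is long},\\ \sum_{n\ge1}\|W_T(p_{j,n}-p_j)\|^2,&\text{if it is short}.\end{cases} \tag{13}$$

*5) Removing $2k$ dimensions.* Let $y_j\in\mathbb C^m$ agree with $Wp_j$ at the scales where stream $j$ is short, and vanish at the other scales. Let $\Pi$ project onto the orthogonal complement of the $2k$ vectors $y_j$ and $Wp_j$. Put $Y=W^*\Pi W$.

We have $\Pi Wp_{j,0}=0$, and $\|\Pi Wp_{j,n}\|\le\|Wp_{j,n}-y_j\|$ for $n\ge1$. So (13) gives
$$\operatorname{tr}KY\le C_1\operatorname{tr}KZ.$$
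By (9), $\|Y\|_{\rm HS}^2\lesssim m$. By (6), (9) and (10),
$$\operatorname{tr}B_\Omega Y\ge0.4m-\sqrt{2k}\,\|WW^*\|_{\rm HS}\ge0.4m-O(m/\lambda).$$

Let $X$ be the compression of $\eta(Y-C_1Z)$ to $L^2[0,\Omega]$. By (11), Lemma 1 applies when $\eta>0$ is a small enough constant. We have $\operatorname{tr}KX\le0$ and $\|X\|_{\rm HS}^2\lesssim\eta^2m$. If $\lambda_0$ is large enough, then also
$$\operatorname{tr}K_0X\ge\eta\big(a\operatorname{tr}B_\Omega Y-rC_1\operatorname{tr}B_\Omega Z\big)\ge0.2\,a\eta m.$$
For a sufficiently small $\eta=\eta(r)$, (4) now gives $\mathcal L(K)-\mathcal L_0\gtrsim m$. Together with (3) and (6), this proves the theorem. ∎

## Appendix B: Proof of Theorem 2

A *continuous stream* is a covariance $\int_{u_0}^{u_1}p(\cdot-u)\otimes p(\cdot-u)\,du$ in which $p$ is real and all the translates are supported in $[0,\Omega]$.

**Lemma 2.** *Let $K$ be a sum of $k$ continuous streams with $\operatorname{tr}KB=r\Omega$ and $\operatorname{tr}K(I-B)<\epsilon\rho\Omega$. Then $\mathcal D_k\le\mathcal L(K)$.*

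*Proof.* Let $E=\epsilon\rho\Omega-\operatorname{tr}K(I-B)$, so that $\mathcal D(K)=\mathcal L(K)+E$ by (3). Fix $0<E'<E$. Write $K=AA^*$, where $A$ has kernel $p(t-u)$ on the shift interval of each stream.

Add to one nonzero pulse, within its supporting interval, a rectangular spike of width $\delta$ and energy $E'/(u_1-u_0)$. This adds to $A$ an operator $A_\delta$ with $\|A_\delta\|_{\rm HS}^2=E'$. As $\delta\to0$, the $L^1$ norm of the spike tends to zero, so $\|A_\delta\|\to0$ and $\|BA_\delta\|_{\rm HS}\to0$. Approximating $A$ by finite-rank operators shows that $A^*A_\delta\to0$ in trace norm. Hence, in trace norm,
$$I+(A+A_\delta)^*(A+A_\delta)-(I+A^*A)(I+A_\delta^*A_\delta)\to0.$$
Also $\ln\det(I+A_\delta^*A_\delta)\to E'$. In the limit, the spike therefore adds $E'$ to both $\mathcal I$ and the OOB energy, and leaves the in-band energy unchanged. The OOB fraction remains strictly below $\epsilon$.

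Translation is continuous in $L^2$, so equally spaced Riemann sums of each stream converge in trace norm. These sums are signals of the form (2). Scaling them up to total energy $\rho\Omega$ preserves the OOB fraction and does not decrease $\mathcal I$. Finally let $E'\uparrow E$. ∎

To prove the theorem, put
$$h=\min\{\lfloor k/2\rfloor,\lfloor\log_2(\Omega/2)\rfloor\},\quad R=(\Omega/2)^{1/h}\ge2,\quad t_j=R^j,\quad m=\lceil\log_2R\rceil,\quad d=hm^2.$$
Then $d\lesssim\ln\Omega+\ln^2\Omega/k$. We construct $2h$ continuous streams with $\mathcal L\lesssim d$.

*1) An exponential approximation.* Start from $1/t=\int_0^\infty e^{-\sigma t}d\sigma$. In $L^2(1,\infty)$, the integrand has norm $e^{-\sigma}/\sqrt{2\sigma}$. Restricting the integral to $2^{-m}\le\sigma\le2^m$ thus causes an error $O(2^{-m/2})$.

On each interval $[z,2z]$, with $z=2^n$ and $-m\le n<m$, expand $e^{-\sigma t}$ about $\sigma=3z/2$. The term of order $l$ has $L^2(0,\infty)$ norm at most
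$$\frac{(z/2)^l\sqrt{(2l)!}}{l!\,(3z)^{l+1/2}}\le\frac{3^{-l}}{\sqrt{3z}}.$$
Keeping the terms with $l<m$ and integrating causes a further error $O(2^{m/2}3^{-m})$. We obtain real polynomials $P_n$ of degree less than $m$ such that
$$\psi(t)=\sum_{n=-m}^{m-1}P_n(t)e^{-3\cdot2^{n-1}t},\qquad\int_1^\infty|\psi(t)-1/t|^2dt\lesssim2^{-m}\le1/R.$$

For $1\le j\le h$, let $g_j(t)=\operatorname{sinc}t$ when $t\ge-t_{j-1}$, and let
$$g_j(t)=\frac{\sin\pi|t|}{\pi t_{j-1}}\,\psi\big(|t|/t_{j-1}\big)\qquad(t<-t_{j-1}).$$
Then $\|g_j-\operatorname{sinc}\|^2\lesssim1/t_j$.

*2) The pulses.* The tail $g_j(t-t_{j-1})1_{t<0}$ has a strictly proper rational Laplace transform. Its poles lie among the $4m$ points $3\cdot2^{n-1}/t_{j-1}\pm i\pi$ and have order at most $m$. Let $\Theta_j$ be the filter with transfer function
$$\prod_z\Big(\frac{s-z}{s+\bar z}\Big)^m,$$
where $z$ runs over these points for all stages $1,\dots,j$. This filter is real, causal and unitary. It has two further properties.

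- It cancels the right-half-plane poles of the tail, so $\Theta_jg_j$ vanishes before time $-t_{j-1}$.
- After an input has ended, the output lies in the space of free responses of $\Theta_h$. That space has dimension at most $4d$.

The function $\varphi_j=\Theta_j\operatorname{sinc}$ is bandlimited and has unit energy. By the first property, its energy before time $-t_{j-1}$ is $O(1/t_j)$. By the second, $1_{t>\Omega/4}\Theta_j1_{[0,\Omega/4]}$ is a contraction of rank at most $4d$. Hence
$$\frac\Omega4\int_{\Omega/2}^\infty\varphi_j^2\le\|1_{t>\Omega/2}B\Theta_j1_{[0,\Omega/4]}\|_{\rm HS}^2\le2\|1_{t>\Omega/2}B1_{[0,\Omega/4]}\|_{\rm HS}^2+8d\lesssim d.$$
Let $p_j$ be the restriction of $\varphi_j$ to $[-t_{j-1},\Omega/2]$, normalized to unit energy. Its squared distance from $\varphi_j$ is at most twice the discarded energy, so
$$\|p_j-\varphi_j\|^2\lesssim1/t_j+d/\Omega. \tag{14}$$

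Define $A$ on $L^2[1,\Omega-1]$ by the kernel $A(t,u)=p_j(t-u)$ for $u\in[t_{j-1},t_j]$, and $A(t,u)=A(\Omega-t,\Omega-u)$ for $u>\Omega/2$. Then $AA^*$ is a sum of $2h$ continuous streams, and $\|A\|_{\rm HS}^2=\Omega-2$.

*3) Comparison with a contraction.* On $L^2[1,\Omega/2]$, let $Ux=\sum_j\Theta_j(1_{[t_{j-1},t_j]}x)$. The summands are orthogonal because $\Theta_j^{-1}\Theta_{j'}$ is causal for $j<j'$. Thus $U$ is an isometry.

The kernel of $BU$ is $\varphi_j(t-u)$ on the $j$th interval, so $\|BU\|_{\rm HS}^2=\Omega/2-1$. The operator $1_{t>\Omega/2}U$ has rank at most $4d$. Hence $U_-=1_{t<\Omega/2}U$ agrees with $U$ on a subspace of codimension at most $4d$, and
$$\|U-U_-\|_{\rm HS}^2\le4d,\qquad\|BU_-\|_{\rm HS}^2\ge\Omega/2-1-4d.$$
The ranges of $U_-$ and its mirror image about $\Omega/2$ are orthogonal. Together these two maps form a contraction $U'$ on $L^2[1,\Omega-1]$. By (14) and $\sum_jt_j\le\Omega$,
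$$\|A-BU'\|_{\rm HS}^2\lesssim d,\qquad\|BU'\|_{\rm HS}^2\ge\Omega-2-8d. \tag{15}$$

*4) The mutual information.* Let $F(y)=\ln(1+ry^2)-ay^2$. For $0\le z\le1$,
$$F(z)-bz^2\ge\tfrac12a^2z^2(1-z^2),\qquad|F'(z)|\le2raz(1-z^2).$$
The first bound holds because $\ln(1+rw)-\ell w$ vanishes at $w=0,1$ and has second derivative at most $-a^2$ between them. Thus $F'(z)^2\lesssim F(z)-bz^2$. Since $F''$ is bounded, Taylor's theorem and the arithmetic-geometric mean inequality give a constant $C_2(r)$ with
$$F(y)\ge bz^2-C_2(y-z)^2\qquad(y\ge0,\ 0\le z\le1).$$

Apply this to the ordered singular values $y_n$ of $A$ and $z_n$ of $BU'$. Mirsky's inequality [16], extended by finite-rank approximation, states that $\sum(y_n-z_n)^2\le\|A-BU'\|_{\rm HS}^2$. With (15), we get
$$\mathcal I(rAA^*)\ge a(\Omega-2)+b(\Omega-2-8d)-O(d)=\ell\Omega-O(d).$$
By (15) again, $\|(I-B)A\|_{\rm HS}^2\lesssim d$. Choose $r'\in[r,2r]$ so that $K=r'AA^*$ has $\operatorname{tr}KB=r\Omega$. Its OOB energy is $O(d)$, which is less than $\epsilon\rho\Omega$, and
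$$\mathcal L(K)=\ell\Omega+\operatorname{tr}K(I-B)-\mathcal I(K)\lesssim d.$$
Lemma 2 completes the proof. ∎

## Appendix C: Proof of Theorem 3

We use $0<\alpha<\infty$, which Appendix D proves independently of this theorem. For a spectrum $S\ge0$, write
$$\Phi_S(f)=\phi\Big(\frac{1+S}{1+r1_{\mathcal B}}\Big)=b1_{\mathcal B}+(1-a1_{\mathcal B})S-\ln(1+S).$$

*1) Counting dimensions.* Let $0<\omega<1$ and $0\le L\le\Omega$. We claim that a single space of dimension $\omega L+O(\ln^2\Omega)$ approximates every $e^{2\pi ifu}$ with $|f|<\omega/2$ to within $1/\Omega$, uniformly on $0\le u\le L$.

Put $y=\omega u$, and use the sampling series $e^{2\pi ifu}=\sum_ne^{2\pi ifn/\omega}\operatorname{sinc}(y-n)$. Keep the terms with $0\le n\le\lceil\omega L\rceil$. The terms with $n<0$ sum to
$$\frac{\sin\pi y}\pi\sum_{n\ge1}\frac{c_n}{y+n},\qquad|c_n|=1,$$
where the series converges by Dirichlet's test. For $q\ge1$, the $q$th derivative of the series is at most $2\,q!\,(y+1)^{-q}$ in modulus. On each interval $2^l\le y+1<2^{l+1}$, its Taylor polynomial of degree $q-1$ at the midpoint therefore has error at most $2^{1-q}$. There are $O(\ln\Omega)$ such intervals, and $q=O(\ln\Omega)$ suffices. The other tail is treated in the same way, which proves the claim.

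*2) A bound for every pulse.* Consider $\sum_n\sqrt{E_n}\,x_np(t-u_n)$, where $p$ has unit energy and duration $c$. We may take $p$ to be supported in $[0,c]$ and $u_n\in[0,L]$, with $L=\Omega-c$. Put $E=\sum E_n$ and $S=(E/\Omega)|\hat p|^2$. For any $\theta\in[0,1)$, Parseval's identity on $[0,\Omega]$ writes the Gram matrix of the weighted translates as
$$H=\sum_{f\in(\mathbb Z+\theta)/\Omega}S(f)\,w_f\otimes w_f,\qquad w_f=\big(\sqrt{E_n/E}\,e^{2\pi ifu_n}\big)_n,\qquad\|w_f\|=1.$$

Let $H_1$ be the part of this sum with $|f|<\omega/2$. Step 1 gives a projection $P$ of rank at most $\omega L+O(\ln^2\Omega)$ with $\operatorname{tr}(I-P)H_1\le\rho/\Omega$. Fischer's inequality and $\ln(1+y)\le b+(1-a)y$ give
$$\ln\det(I+H_1)\le b\operatorname{rank}P+(1-a)\operatorname{tr}H_1+\rho/\Omega.$$
Each remaining term of $H$ adds at most $\ln(1+S(f))$ to the log-determinant. Since $\mathcal I(K)=\ln\det(I+H)$, averaging over $\theta$ yields
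$$\mathcal L(K)\ge\omega bc+\Omega\int_{|f|\ge\omega/2}\Phi_S\,df-O(\ln^2\Omega). \tag{16}$$
This also holds for $\omega=0$, with $H_1=0$.

*3) Converse.* It suffices to consider a sequence of designs with $\mathcal D(K)=O(\sqrt\Omega)$. By (16), we may pass to a subsequence on which $c/\sqrt\Omega\to c_0<\infty$. Fix $c_1>c_0$, and set
$$S_\pm(x)=S\Big(\pm\Big[\frac12+\frac x{c_1\sqrt\Omega}\Big]\Big).$$
For large $\Omega$, the Fourier transforms of these functions are supported in $[-1,1]$. By (16) with $\omega=0$ and the inequality $y\le2\phi(y)+2$, their integrals over unit intervals are uniformly bounded. Each equals its convolution with a fixed Schwartz function, so the functions and their derivatives are uniformly bounded.

A further subsequence therefore converges locally uniformly to members of $\mathcal S$. Fatou's lemma at the two band edges in (16) gives
$$\liminf\mathcal D(K)/\sqrt\Omega\ge\omega bc_0+2\alpha/c_1.$$
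Let $\omega\uparrow1$ and $c_1\downarrow c_0$. The bound becomes $bc_0+2\alpha/c_0\ge\sqrt{8\alpha b}$, with equality only if $c_0=\sqrt{2\alpha/b}$. This proves the converse and the statement about duration.

*4) Achievability.* Fix $S_0\in\mathcal S$ with $J=J(S_0)<\infty$. Error terms in this step may depend on $S_0$. On compact subsets of $(0,\infty)$, the function $\sqrt{\phi(y)}$ is Lipschitz and comparable to $|y-1|$. In particular, $v=S_0-r1_{x<0}$ lies in $L^2\cap L^\infty$.

Fix an even Schwartz function $\chi\ge0$ with unit integral and Fourier support in $[-1,1]$. Put $\chi_c(f)=\sqrt c\,\chi(\sqrt cf)$ and $g=1_{[0,1]}*\chi_c$, and define
$$S_c(f)=\sum_\pm g(\pm f)\,S_0\big(c(\pm f-\tfrac12)\big).$$
This function is even, nonnegative and integrable. Its Fourier support lies in $[-c',c']$, where $c'=c+\sqrt c$. The rapid decay of $\chi$ gives, in both $L^1$ and $L^2$,
$$S_c-r1_{\mathcal B}=\sum_\pm g(\pm f)\,v\big(c(\pm f-\tfrac12)\big)+O(c^{-2}).$$
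For $|f-\frac12|\le\frac14$ we have $g(f)=1+O(c^{-2})$ and $g(-f)=O(c^{-2})$. Away from the two edges, only the $L^2$ tails of $v$ contribute. Hence
$$\int\Phi_{S_c}=\frac{2J+o(1)}c,\qquad\|S_c-r1_{\mathcal B}\|_1=o(c^{-1/2}).$$
The second estimate follows by applying Cauchy–Schwarz separately to $v1_{|x|\le x_0}$ and $v1_{|x|>x_0}$, and then letting $x_0$ grow.

Take $c=\sqrt{2J\Omega/b}$ and $L=\Omega-c'$. Let $S$ be the multiple of $S_c$ with $L\int_{\mathcal B}S=r\Omega$. The factor is $1+o(c^{-1/2})$, so both estimates also hold for $S$.

By the Fejér–Riesz theorem for entire functions [17, §7.5], a nonnegative integrable function with Fourier support in $[-c',c']$ equals $|\hat p|^2$ for some $p\in L^2[0,c']$. Since $S$ is even, the outer factor gives a real $p$.

Let $K$ be the continuous stream with this pulse and shifts in $[0,L]$. Its OOB energy is $o(\Omega)$. Its nonzero eigenvalues are those of the Fourier multiplier $S$ compressed to $L^2[0,L]$. An orthonormal eigenbasis $\psi_n$ of that compression satisfies $\sum|\hat\psi_n|^2=L$. Jensen's inequality therefore gives
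$$\mathcal I(K)=\sum_n\ln\Big(1+\int S|\hat\psi_n|^2\Big)\ge L\int\ln(1+S).$$
Thus $\mathcal L(K)\le bc'+L\int\Phi_S=(\sqrt{8Jb}+o(1))\sqrt\Omega$. Apply Lemma 2 and let $J\downarrow\alpha$. ∎

## Appendix D: Proof of Proposition 2

Let $\chi$ and $\chi_c$ be as in Appendix C, and put $\beta=\ell/(2\pi)$. The choice $S=r1_{x<0}*\chi$ shows that $\alpha<\infty$.

*1) Lower bound.* We compare (5) with Szegő's extremal problem for a weight with one jump. Let $w$ be the 1-periodic function equal to $e^{-\ell\theta}$ on $(0,1)$. The Gram matrix of the exponentials $e^{2\pi ij\theta}$ in $L^2(w)$ is the Cauchy matrix with entries $(1-e^{-\ell})/(\ell-2\pi i(j-j'))$. By Cauchy's determinant formula and the product formula for $\sinh$, the squared distance from $1$ to the span of the exponentials with $1\le j\le n$ is
$$\frac{1-e^{-\ell}}\ell\prod_{j=1}^n\Big(1+\frac{\beta^2}{j^2}\Big)^{-1}=e^{-\ell/2}\prod_{j>n}\Big(1+\frac{\beta^2}{j^2}\Big).$$
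A positive trigonometric polynomial $\Psi$ of degree at most $n$ equals $|P(e^{2\pi i\theta})|^2$, where $\deg P\le n$ and $\ln|P(0)|^2=\int_0^1\ln\Psi$. Consequently
$$\int_0^1\phi(\Psi w)\ge\ln\int_0^1\Psi w-\int_0^1\ln\Psi+\frac\ell2\ge\sum_{j>n}\ln\Big(1+\frac{\beta^2}{j^2}\Big). \tag{17}$$

Fix $S_0\in\mathcal S$ with $J(S_0)<\infty$, and again put $v=S_0-r1_{x<0}$. Choose a smooth $\varpi\ge0$, compactly supported in $(-1,1)$, whose integer translates sum to one. Let $g=(e^{\ell\theta}\varpi)*\chi_c$. Since $\chi$ is even, $|g-e^{\ell\theta}\varpi|\lesssim c^{-1}(1+\theta^2)^{-1}$. The periodization
$$\Psi(\theta)=\sum_jg(\theta+j)\big[1+S_0(c(\theta+j))\big]$$
is a trigonometric polynomial of degree at most $c+\sqrt c$. It is bounded above and away from zero, uniformly for large $c$.

If $g$ is replaced by $e^{\ell\theta}\varpi$ and $S_0$ by $r1_{x<0}$, the sum equals $1/w$ almost everywhere. Since $v\in L^2$ and $\varpi(0)=1$, it follows that
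$$\Psi(\theta)w(\theta)=1+\frac{v(c\theta)}{1+r1_{\theta<0}}+o(c^{-1/2})\quad\text{in }L^2[-\tfrac12,\tfrac12].$$
The left side of (17) is therefore $(J(S_0)+o(1))/c$, while the right side is at least $(\beta^2-o(1))/c$. Hence $\alpha\ge\beta^2$.

*2) Upper bound at high SNR.* Constants in this step are absolute. Put $\eta=\beta+\ln\beta$, and define
$$g(t)=\Big(\frac t{1-t}\Big)^{i\eta}1_{(0,1)}(t),\qquad F(x)=\int g(t)e^{2\pi ixt}dt,\qquad S(x)=r\int_x^\infty|F|^2.$$
Since $\int|F|^2=1$, we have $S\in\mathcal S$ and $0\le S\le r$.

With $z=-\pi x$, the function $y(z)=ze^{-i\pi x}F(x)$ is real. Integrating $\frac d{dt}[t(1-t)g(t)e^{2\pi ixt}]$ over $(0,1)$ gives the Coulomb wave equation
$$y''=(2\eta/z-1)y,\qquad y(0)=0,\qquad y'(0)=F(0)=\frac{\pi\eta}{\sinh\pi\eta}.$$
The quantity $\mathcal E=y'^2-(2\eta/z-1)y^2$ has derivative $2\eta y^2/z^2\ge0$, and equals $F(0)^2$ at $z=0$. We treat three ranges of $z$.

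For $z<0$, monotonicity of $\mathcal E$ gives $|y|\le F(0)\min(1,|z|)$. Since $rF(0)^2\lesssim1$, we have $S(x)\lesssim1/(1+x)$ for $x>0$. This range contributes $O(1)$ to $J(S)$.

For $0<z<2\eta$, put $\sigma(z)=\sqrt{2\eta/z-1}$, so that $\int_0^{2\eta}\sigma=\pi\eta$. Monotonicity of $\mathcal E$ gives $y'\ge F(0)\ge e^{-\pi\eta}$ and $y'\ge\sigma y$. Thus $y(1)\ge e^{-\pi\eta}$, and
$$\ln|F|^2\ge-2\int_z^{2\eta}\sigma-O(\sqrt\eta)\qquad(1\le z\le2\eta).$$
Integrating $|F|^2$ over $[z-1,z]$ gives the same lower bound for $\ln(S/r)$ when $2\le z\le2\eta$. For $x<0$, the integrand in (5) is at most $\min\{\ell,\ln(r/S)\}$. This range therefore contributes at most
$$\frac2\pi\int_0^{2\eta}z\sigma(z)\,dz+O(\eta^{3/2})=\eta^2+O(\eta^{3/2}).$$

For $z\ge2\eta$, monotonicity of $S$ bounds the integrand by $O(\sqrt\eta)$. Moreover, $|g'|=\eta/(t(1-t))$ on $(0,1)$ implies $\|g(\cdot+\delta)-g\|^2\lesssim\eta\delta$. Averaging over $0<\delta<1/|x|$ and using Plancherel's theorem gives $1-S(x)/r\lesssim\eta/|x|$. The integrand is thus $O(\eta^2/x^2)$ once $|x|$ exceeds a constant multiple of $\eta$. This range contributes $O(\eta^{3/2})$.

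Altogether, $\alpha\le\beta^2+O(\beta^{3/2})$. ∎

## Appendix E: Proof of Proposition 1

Let $\psi_n$ be a complete orthonormal eigenbasis of $K$ in $L^2[0,\Omega]$, and put $\theta_n=\langle B\psi_n,\psi_n\rangle\in[0,1]$. Then $\sum\theta_n=\Omega$, and
$$\mathcal L(K)=\sum_n\Big[\theta_n\,\phi\Big(\frac{1+\nu_n}{1+r}\Big)+(1-\theta_n)\,\phi(1+\nu_n)\Big].$$
Let $v(\nu)$ be either $1-(1+\nu)^{-2}$ or $2\nu/(1+\nu)$. In both cases, for $\nu\ge0$,
$$|v(\nu)-v(r)|^2\lesssim\phi\Big(\frac{1+\nu}{1+r}\Big),\qquad|v(\nu)-2\nu|\lesssim\phi(1+\nu).$$
By (3), $\sum(1-\theta_n)\nu_n=\epsilon\rho\Omega-O(\mathcal D)$. Cauchy–Schwarz and $\mathcal L\le\mathcal D\le\Omega C$ now give
$$\sum_nv(\nu_n)=\Omega\big(v(r)+2\epsilon\rho\big)+O(\sqrt{\Omega\mathcal D}).$$
Taking square roots leaves an error $O(\sqrt{\mathcal D})$. This proves the first expansion.

For Gaussian symbols, diagonalizing the quadratic form in each subchannel shows that the information density has the law
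$$\imath=\mathcal I(K)+\sum_n\sqrt{\frac{\nu_n}{1+\nu_n}}\,(E_n-E_n'),$$
where the $E_n$ and $E_n'$ are independent standard exponential variables. Apply Shannon's achievability bound and the Verdú–Han converse with the Gaussian output law (see [18]), and average over codebooks of size $M$. The ensemble BLER $\bar P_e$ then satisfies
$$P[\imath\le\ln(M/\Omega)]-\frac1\Omega\le\bar P_e\le P[\imath\le\ln(M\Omega)]+\frac1\Omega.$$

The variance of $\imath$ is $s^2=\sum2\nu_n/(1+\nu_n)\le2\rho\Omega$, and the third absolute moments of its random summands add to at most $3s^2$. The Berry–Esseen theorem, or Chebyshev's inequality when $s$ is below a constant, gives
$$\ln M_{\rm G}(K)=\mathcal I(K)-sQ^{-1}(P_e)+O(\ln\Omega).$$
Since $s=\sqrt{\Omega V_{\rm G}}+O(\sqrt{\mathcal D})$, the second expansion follows. ∎
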